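# Redundant Operations in Neuro-Relational Programs: What Sum and ReLU Decide about Real Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuro-Relational Programs (NRPs) query databases whose facts carry real vectors. In their standard form, they aggregate by sum and transform by ReLU networks with rational parameters. We determine which other operations are *redundant*, meaning that adding them yields no new flat query. A transformation function is redundant if and only if it is continuous and piecewise polynomial with real algebraic coefficients. Over ordered databases, an aggregation function is redundant if and only if it is continuous and definable with Heaviside steps, up to denominators that have a polynomially bounded common multiple. Over such databases, max and median can therefore be removed from every program, exactly and on all real inputs, while mean cannot. This holds although no standard program computes the value of the maximum. Our main tool is an elimination theorem for the logic FOCQ: over ordered databases, every continuous function defined with steps has the same sign as one defined without them.

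## 1 Introduction

Neural models over relational data differ in how they pool the vectors of related tuples and in the nonlinearities they apply. Soeteman et al. [1] recently cast such models as queries, called Neuro-Relational Programs. Their results on descriptive complexity concern programs that aggregate by sum, combine by element-wise product, and transform by rational ReLU networks. We call these programs *standard*.

They prove that standard programs compute the flat queries of the logic FOCQ. Over ordered databases without embeddings, these are the queries in uniform TC⁰. On such databases the choice of operations matters little, and they observe, for instance, that Heaviside activations add nothing.

We ask what remains of this when the input does carry embeddings: *which operations can be added to standard programs without changing the flat queries they compute?*

As an example, suppose that each customer has several offers with real-valued scores. We want to know whether the best scores, added over all customers, exceed a given threshold. No standard program computes the best score of even one customer. We show that over ordered databases a standard program nevertheless answers the query, on every input. If "best" is replaced by "average", no standard program does.

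Our results are as follows.

- *Continuity makes steps unnecessary.* Over ordered databases, a continuous function defined by an FOCQ term with Heaviside steps has the same sign as an ordinary FOCQ term. Its intermediate values may be discontinuous (Section 4).
- *The redundant transformation functions* are exactly the continuous piecewise polynomial functions with real algebraic coefficients, with or without an order (Section 5.1).
- *The redundant aggregation functions* over ordered databases are exactly those that are continuous and definable with steps and small denominators. They include max, min and median. They exclude mean, product, and soft and hard attention (Section 5.2).
- *The hypotheses are needed.* Max cannot be removed from unordered programs, nor from programs that must output an embedding (Section 5.3).

The closest earlier statements are in [1]. Propositions 3.1 and 3.2 there remove concatenation and product transformations by rewriting one rule at a time. Such a rewriting is impossible for our operations, since their values are in general not computable by standard programs. We instead rewrite the program as a whole and preserve only the signs of its outputs.

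## 2 Related Work

**Aggregations and activations in graph neural networks.** Rosenbluth, Tönshoff and Grohe [2] show that GNNs with sum aggregation cannot uniformly approximate max or mean on unbounded features. Schönherr and Lutz [3] give logical characterizations for mean aggregation. Barceló et al. [4, 5] compare activation functions in the language MPLang, for numerical and for Boolean queries. These works compare particular operations in message-passing models. We classify all operations in a model with products and relations of arbitrary arity, where max and mean behave differently.

**Logics over weighted structures.** The logic FO(SUM) [6, 7] has both conditionals and division, and it defines max and mean directly [8]. Max can also be removed from first-order logic over the reals [9]. FOCQ has neither conditionals nor division, and its comparisons occur only at the top of a formula. Theorem 4.1 describes what it can still do.

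**Real algebraic geometry.** For a fixed number of real variables, our elimination theorem follows from the classical finiteness theorem for open semialgebraic sets [10]. The difficulty is to find one term for all database sizes, and the finiteness theorem itself has no such uniform version (Remark 4.4). Preserving values instead of signs is impossible even in fixed dimension, by the recent refutation of the Pierce–Birkhoff conjecture by Lai, Lim and Ren [11].

**Techniques.** We avoid degenerate inputs by perturbation, as in computational geometry [12]. The perturbations come from Kronecker-style substitutions, as in identity testing for sparse polynomials [13]. Lemma B.1 uses the usual alternation argument for Hausdorff's difference hierarchy. Proposition 5.7 is a reduction to a depth lower bound of Averkov, Hojny and Merkert [14].

## 3 Programs, Terms and Redundancy

**Programs.** An *e-database* $D$ is a finite set of facts $R(\mathbf a)\langle\mathbf e\rangle$, each with one embedding $\mathbf e\in\mathbb R^d$. Dropping the embeddings gives its *content*. We write $n=|\mathrm{adom}(D)|$. The database is *ordered* if a distinguished relation linearly orders $\mathrm{adom}(D)$.

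An NRP is a non-recursive sequence of rules of three kinds.

- A conjunction rule multiplies the embeddings in each match of its body and aggregates the matches with the same head.
- A disjunction rule aggregates the embeddings of a tuple across several relations.
- A transformation rule applies a function to each embedding.

Which facts are derived depends only on the content. A program computes a *flat query* by keeping the output tuples whose embeddings satisfy a Boolean combination of conditions $e_i>0$. Thus all our programs are simply-gated in the sense of [1].

**Definition 3.1.** An *operation* $\omega$ is a transformation function $\mathbb R^d\to\mathbb R^{d'}$, or an aggregation function from nonempty finite multisets over $\mathbb R^d$ to $\mathbb R^d$. It is *redundant* if every flat query computed with the standard operations and $\omega$ is computed by a standard program. It is *redundant over ordered databases* if this holds on ordered inputs.

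**Terms.** The *terms* of FOCQ are given by
$$\theta::=q\mid \mathbb 1_{x=y}\mid R(\mathbf x)\mid R_j(\mathbf x)\mid\theta+\theta\mid\theta\cdot\theta\mid\textstyle\sum_{\mathbf x}\theta\mid\max(\theta,\theta),$$
where $q\in\mathbb Q$. The atom $R(\mathbf x)\in\{0,1\}$ indicates a fact, and $R_j(\mathbf x)$ is its $j$-th embedding value, or $0$ if the fact is absent. *Formulas* are Boolean combinations of inequalities $\theta>\theta'$.

Embeddings computed by standard programs are given by terms, and their flat queries are exactly those defined by formulas [1, Theorem 6.1 and Remark 6.2]. The translation into terms is rule by rule. A new transformation adds a constructor $\mu(\theta_1,\dots,\theta_d)$. A new aggregation adds a constructor that aggregates a vector of terms over a set of tuples defined from the content.

**Step terms.** Let $H(u)=1$ for $u>0$, and $H(u)=0$ otherwise. A *step term* may additionally use $H(\theta)$ and real algebraic constants. It is *rational* if all its constants are. A function of a database and a tuple is *continuous* if it is continuous in the embeddings whenever the content and the tuple are fixed.

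**Semialgebraic sets.** A set is *$\mathbb Q$-semialgebraic* if it is a Boolean combination of polynomial inequalities with rational coefficients. We use three standard facts [10].

- **(S1)** Every set definable in the real field with algebraic parameters is $\mathbb Q$-semialgebraic.
- **(S2)** A semialgebraic function on $\mathbb R^d$ is analytic on each of finitely many connected open sets whose union is dense.
- **(S3)** An open $\mathbb Q$-semialgebraic set $U$ is a finite union of finite intersections of strict rational polynomial inequalities.

Fact (S3) is the finiteness theorem, and its usual proof keeps the coefficients rational. Write $U$ as a finite union of sets $\{P=0,Q_1>0,\dots,Q_s>0\}$ with $P\ge0$. Łojasiewicz's inequality gives positive integers $C,\ell$ with $(Q_1\cdots Q_s)^\ell\le C(1+|z|^2)^\ell P$ on the closed set $\{Q_1,\dots,Q_s\ge0\}\setminus U$. Now replace $P=0$ by the strict reverse of this inequality.

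**Small domains.** We assume $n\ge2$ throughout. This does not affect the classifications. There are finitely many contents with $n\le1$, and on each of them every $\mathbb Q$-semialgebraic condition on the embeddings is defined by a formula.

## 4 Continuous Step Terms and Standard Programs

Every term is continuous. The following theorem gives a converse up to sign. The denominator is needed only in Section 5.2.

**Theorem 4.1.** *Let $f(\mathbf x)$ and $q(\mathbf x)$ be step terms. Suppose that, over ordered databases, $q$ takes positive integer values and $f/q$ is continuous. Then some term $\theta(\mathbf x)$ has the same sign as $f(\mathbf x)$ on every ordered database.*

**Corollary 4.2.** *Over ordered databases, a flat query is computed by a standard program if and only if it is a Boolean combination of conditions $f>0$, where the $f$ are continuous step terms.*

**Example 4.3.** Consider the query from the introduction. A step term $\mathrm{best}(x,u)$ can indicate that $u$ is the first offer of maximal score for customer $x$. This term is discontinuous at ties. However, $\sum_{x,u}\mathrm{best}(x,u)\cdot\mathrm{score}(u)-y$ is continuous, where $y$ is the threshold. Corollary 4.2 therefore applies.

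The proof of Theorem 4.1, in Appendix A, has two parts. First, a step $H(u)$ equals the ramp $\min(1,\mathrm{ReLU}(u)/t)$ when $t$ is the least positive value tested. A term can try all candidates for $t$ and multiply the denominators away. One of these runs is exact, while the others may produce wrong values.

Second, we use each run only to propose a certificate, which is then checked by strict inequalities. The certificate is a nearby input at which every test is nonzero or vanishes identically, and at which $f/q$ is positive by a sufficient margin. Continuity ensures that no certificate is accepted wrongly. The order allows the exact run to find one that is accepted.

**Remark 4.4.** An open set of embeddings defined with steps need not have the form $\theta>0$. Let the embeddings be $w_1,\dots,w_n$. Reject exactly when $w_{i+1}=2w_i$ for all $i<n$ and $w_1=w_n^2\ne0$. This rejects a single point, at distance $2^{1-n}$ from the origin. Suppose a term has $\theta(0)>0$. By Lemma A.1, $\theta(0)\ge1/N$ for a constant $N$, and $\theta$ is $n^{O(1)}$-Lipschitz near the origin. For large $n$, it is therefore positive at the rejected point.

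## 5 Redundant Transformations and Aggregations

### 5.1 Transformation Functions and Splines

**Definition 5.1.** An *algebraic spline* is a continuous function $g:\mathbb R^d\to\mathbb R$ for which there are polynomials $p_1,\dots,p_s$ with real algebraic coefficients such that $g(z)\in\{p_1(z),\dots,p_s(z)\}$ for all $z$.

Take a cylindrical decomposition adapted to the differences $p_i-p_j$. On each cell, $g$ agrees with a single $p_i$, by connectedness. Hence $g$ is $\mathbb Q$-semialgebraic and is a step term in its arguments. On $[-R,R]^d$, its size and its Lipschitz constant are bounded by a polynomial in $R$.

**Theorem 5.2.** *For every function $\mu:\mathbb R^d\to\mathbb R^{d'}$, the following are equivalent:*

1. *$\mu$ is redundant;*
2. *$\mu$ is redundant over ordered databases;*
3. *every coordinate of $\mu$ is an algebraic spline.*

In particular, Heaviside activations are not redundant once the input has embeddings. Neither are the sigmoid, $z/(1+|z|)$ and $\pi z$. In contrast, $\sqrt2\,z$ is redundant, although standard programs map rational inputs to rational outputs. So is the piecewise quadratic function of [11], which cannot be built from polynomials by sums, products and maxima.

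### 5.2 Aggregation Functions

We present a multiset as the embeddings of a nonempty unary relation $X$ in an ordered database.

**Theorem 5.3.** *An aggregation function $\alpha$ is redundant over ordered databases if and only if the following hold:*

- **(A1)** *$\alpha$ is continuous on the multisets of each fixed size.*
- **(A2)** *There are closed step terms $f_1,\dots,f_d,q$ such that $q$ takes positive integer values and $\alpha(X)=(f_1/q,\dots,f_d/q)$.*
- **(A3)** *These terms can be chosen so that the values of $q$ on databases with at most $n$ elements have a positive common multiple of size $n^{O(1)}$.*

Sufficiency follows from Theorem 4.1. For necessity, we apply the operation to many independent inputs and compare a weighted sum of the results with a threshold. The boundary of a standard query lies on hypersurfaces of bounded degree with polynomially bounded integer coefficients. This forces the operation to be piecewise polynomial and restricts its denominators. We then recover its value by evaluating the query at infinitesimally perturbed inputs. Appendix B has the details and also proves the following consequences.

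**Corollary 5.4.** *Over ordered databases, all redundant operations can be added simultaneously without yielding a new flat query.*

**Corollary 5.5.** *Over ordered databases:*

1. *element-wise max, min and median, and the sum of the $k$ largest values for fixed $k$, are redundant;*
2. *mean, product, the softmax-weighted sum, and the lexicographic maximum on $\mathbb R^2$ (hard attention) are not.*

Mean satisfies (A1) and (A2), so it fails only because of its denominators. A sum of $m$ values divided by $2^{\lceil\log_2 m\rceil}$ satisfies all three conditions.

### 5.3 Limits of the Simulation

The next two statements are proved in Appendix C.

**Proposition 5.6.** *Max aggregation is not redundant over unordered databases.*

**Proposition 5.7.** *No standard program outputs the maximum of the embeddings of a unary relation, even over ordered databases.*

## 6 Conclusion

We have classified the transformation functions, and over ordered databases the aggregation functions, that leave the flat queries of NRPs unchanged. Both classes contain operations that standard programs cannot compute.

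We do not know whether Theorem 4.1 holds without an order, nor which aggregation functions are redundant in that setting. Our simulation also raises the arity of intermediate relations, so the monadic and frontier-guarded fragments may have different classifications.

## A Proofs for Section 4

### A.1 Tests and Patterns

A *position* is a triple $(R,j,\mathbf a)$ with $\mathbf a$ over the active domain. The embeddings form a vector $w$ indexed by positions. We write each embedding atom as $R(\mathbf x)R_j(\mathbf x)$, so that values at positions of absent facts are ignored. Distances are in the maximum norm. Let $B$ be the term $n+1+\sum_i|w_i|$.

Given a step term, eliminate max using $\max(a,b)=b+H(a-b)(a-b)$. List its steps $H(\tau_1),\dots,H(\tau_k)$, inner ones first. We call the $\tau_i$ *tests*. An *instance* of a subterm is the subterm with an assignment to its free variables.

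A *pattern* $\sigma$ assigns a bit $\sigma_\tau$ to every instance $\tau$ of a test. For a subterm $\psi$, let $\psi^\sigma$ result from replacing its outermost steps by these bits. Thus $\tau_i^\sigma$ depends only on the bits of earlier tests. Each $w$ has a *true pattern* $\sigma(w)$, and $\psi(w)=\psi^{\sigma(w)}(w)$.

**Lemma A.1.** *For every step term there is a constant $c$ such that, for all contents and patterns:*

1. *There are at most $n^c$ positions and at most $n^c$ instances of tests.*
2. *Every instance of every $\psi^\sigma$ is a polynomial of degree at most $c$ whose coefficients have absolute sum at most $n^c$. If the step term is rational, the coefficients lie in $\frac1N\mathbb Z$ for a constant $N$.*
3. *On the unit ball around $w$, these polynomials are bounded by $B^c$ and are $B^c$-Lipschitz.*

*Proof.* Part 1 is clear. Part 2 follows by induction, since a product has two factors and a summation has $n^{O(1)}$ summands. Coordinates in the ball are bounded by $B$, so part 3 follows after enlarging $c$. ∎

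**Arithmetic.** Over ordered databases we code numbers below $n^e$ by $e$-tuples. If a term $\theta$ mentions no embeddings, its values lie in $\frac1N\mathbb Z$, so $H(\theta)=\min(1,\mathrm{ReLU}(N\theta))$ is a term. Formulas define all uniform TC⁰ queries on ordered Boolean structures [1, Theorem 6.3]. Hence terms compute sums, products, integer quotients and modular powers of such numbers [15].

Step terms can also evaluate first-order conditions on other step terms and select the first tuple satisfying a condition. They are therefore closed under minima over tuples and under search among numbers below $n^e$.

**Clearing denominators.** Suppose $\psi$ is built like a term but also uses a factor $1/t$, where $t$ contains no variable bound in $\psi$. Then, for some $e$ and all $t>0$, the value $t^e\psi$ is given by an expression without this factor. This follows by induction, because sums and max commute with positive scaling. The same holds for step terms, because $H$ is invariant under positive scaling.

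### A.2 Certificates

Nothing in this subsection uses an order. A *positive formula* is built from strict inequalities by $\wedge,\vee,\exists,\forall$.

**Lemma A.2.** *Every positive formula over terms is equivalent to $\theta>0$ for some term $\theta$.*

*Proof.* Use min for $\wedge$, max for $\vee$, and $\sum_x\mathrm{ReLU}(\theta(x))$ for $\exists$. For $\forall$, use
$$\sum_x\mathrm{ReLU}\Big(\theta(x)-\sum_y\mathrm{ReLU}(\theta(x)-\theta(y))\Big).$$
Each argument of the outer ReLU is at most $\min_y\theta(y)$, with equality when $x$ is a minimizer. ∎

**Definition A.3.** Fix finitely many new weight symbols, each declared real or Boolean. A *certificate* interprets them by real-valued or $0/1$-valued tables, respectively.

A *verifier* is a positive formula $\varphi(\mathbf x)$ whose inequalities compare expressions built by $+$, $\cdot$ and $\sum$ from certificate atoms, real algebraic constants, and terms over the input.

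A *prover* defines each new symbol by a step term over the input. These step terms have parameters $\mathbf x,\mathbf z$ and may use the factor $1/B$.

**Lemma A.4.** *Let $\mathcal Q$ be a flat query on some class of databases. Suppose a verifier $\varphi$ and a prover satisfy the following on that class.*

- *Soundness: if $\varphi(\mathbf a)$ holds for some certificate, then $\mathbf a\in\mathcal Q(D)$.*
- *Completeness: if $\mathbf a\in\mathcal Q(D)$, then for some value of $\mathbf z$ the prover defines a certificate satisfying $\varphi(\mathbf a)$.*

*Then $\mathcal Q$ is defined on that class by $\theta>0$ for a nonnegative term $\theta$.*

*Proof. Step 1: removing irrational constants.* All constants lie in a real number field $\mathbb Q(\gamma)$, say of degree $s$. By (S1), the open set
$$U=\Big\{u\in\mathbb R^s:\sum_{j<s}u_j\gamma^j>0\Big\}$$
is $\mathbb Q$-semialgebraic. By induction, every step term equals $\sum_{j<s}\psi_j\gamma^j$ with rational step terms $\psi_j$. For sums and products, use the minimal polynomial of $\gamma$. For a step, use that the indicator of $U$ is a rational step term. We apply this to the prover, treating $1/B$ as an atom.

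In the verifier, replace each real symbol $Y$ by $\sum_jY_j\gamma^j$, with new real symbols $Y_j$. Every inequality now states that a tuple of rational expressions lies in $U$. By (S3), this is a positive formula with rational constants. Soundness is kept, because any tables $Y_j$ determine a table $Y$.

*Step 2: removing Boolean symbols.* Replace each Boolean symbol $S$ by $\min(1,\mathrm{ReLU}(S'))$ for a real symbol $S'$. Add the conjunct $\forall\mathbf y\,(S'(\mathbf y)<0\vee S'(\mathbf y)>1)$. If the prover defined $S$ by $\psi$, it now defines $S'$ by $3H(\psi)-1$, which is rational by Step 1. By Lemma A.2, the verifier becomes $\nu>0$ for a term $\nu$ over the input and the certificate.

*Step 3: replacing steps by ramps.* Let $\tau_1,\dots,\tau_k$ be the tests of the prover, inner ones first. Successively replace $H(\tau_i)$ by $\min(1,\mathrm{ReLU}(\tilde\tau_i)/t_i)$. Here $\tilde\tau_i$ is $\tau_i$ after the earlier replacements, and
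$$t_i=\mathbb 1_{u_i=u_i'}+(1-\mathbb 1_{u_i=u_i'})\,\mathrm{ReLU}(\tilde\tau_i(\mathbf y_i)).$$
The variables $u_i,u_i',\mathbf y_i$ are fresh, and $\mathbf y_i$ replaces the original free variables of $\tau_i$. Call an assignment to the fresh variables *valid* if $t_1,\dots,t_k$ are successively positive. Under every valid assignment, the modified prover defines some certificate.

One valid assignment reproduces the original prover. Suppose the first $i-1$ ramps agree with their steps on all instances. Let $u_i\neq u_i'$, and let $\mathbf y_i$ select an instance of $\tau_i$ of least positive value. If there is no such instance, let $u_i=u_i'$. The $i$-th ramp then agrees with its step on all instances.

*Step 4: clearing denominators.* Substitute the modified prover into $\nu$, obtaining $\psi$. By soundness and completeness, $\mathbf a\in\mathcal Q(D)$ if and only if $\psi>0$ for some $\mathbf z$ and some valid assignment.

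Clear $1/t_k$ and multiply the result once more by $t_k$. Do the same for $t_{k-1},\dots,t_1$ and then for $B$. This gives a term $\psi^*$. Under a valid assignment it has the sign of $\psi$. Otherwise the first nonpositive $t_i$ is zero, and so $\psi^*=0$. Let $\theta$ be the sum of $\mathrm{ReLU}(\psi^*)$ over $\mathbf z$ and the fresh variables. ∎

### A.3 Proof of Theorem 4.1

For a constant $c$, put
$$M=cn^{c^2}+1,\qquad E=M^{c+1},\qquad \kappa_i=\sum_{j=0}^ci^jM^j\quad(1\le i\le n^c).$$
In a sum of at most $c$ numbers $\kappa_i$, the base-$M$ digits are the power sums of the indices, of degrees $0,\dots,c$. By Newton's identities, they determine the multiset of indices. Hence:

**(K)** The substitution $z_i=s^{\kappa_i}$ maps distinct monomials of degree at most $c$ to distinct powers of $s$, with exponents below $E$.

**Lemma A.5.** *Suppose there are at most $n^c$ positions. There are a constant $e$ and vectors $r(\mathbf z)$, indexed by positions and defined by terms over the order, with entries in $\{0,\dots,n^e\}$ and the following property. For any family of at most $n^c$ nonzero real polynomials of degree at most $c$, some $r(\mathbf z)$ is a root of none of them.*

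*Proof.* Number the positions. Let $\mathbf z$ code two numbers $p,s<n^e$, and put $r_i=s^{\kappa_i}\bmod p$, or $r_i=0$ if $p=0$. Choose $e$ so that there is a prime $p$ with $n^cE<p<n^e$.

For each polynomial $P$, apply a $\mathbb Q$-linear map $\mathbb R\to\mathbb Q$ to its coefficients so that the result is nonzero. Scale the result to an integer polynomial $\bar P$ with coprime coefficients. Every integer root of $P$ is a root of $\bar P$. By (K), $\bar P(s^{\kappa_1},s^{\kappa_2},\dots)$ is a nonzero polynomial over $\mathbb F_p$ of degree below $E$. Together these polynomials have fewer than $p$ roots, so some $s$ avoids all of them. ∎

*Proof of Theorem 4.1.* Put $F=f/q$. We construct a nonnegative term that is positive exactly when $F$ is. Subtracting the corresponding term for $-F$ then gives $\theta$.

Let $\tau_1,\dots,\tau_k$ be the tests of $f$ and $q$, and take $c$ from Lemma A.1. We first claim that
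$$|F(v)-F(w)|\le B^c\|v-w\|\qquad\text{whenever }\|v-w\|\le1.\tag{1}$$
Apart from finitely many points, the segment from $w$ to $v$ consists of finitely many open intervals on which the true pattern is constant. On each of them $q$ is an integer-valued polynomial, hence a constant of size at least $1$. So $F$ is $B^c$-Lipschitz on each interval, and continuity gives (1).

*The verifier.* A certificate consists of a real $\delta$, a real vector $v$ indexed by positions, and a Boolean pattern $\sigma$. The verifier checks:

- **(V1)** $0<\delta<1$, and $-\delta<v_i-w_i<\delta$ for all positions $i$.
- **(V2)** For every instance $\tau$ of a test, either $(2\sigma_\tau-1)\tau^\sigma(v)>0$, or $\sigma_\tau<1$ and $\tau^\sigma$ is the zero polynomial.
- **(V3)** $f^\sigma(v)>B^c\delta\,q^\sigma(v)$.

The zero test in (V2) must be written as a positive formula. Expand the constants in a power basis of their number field, so that $\tau^\sigma=\sum_j\tau^\sigma_{(j)}\gamma^j$. The polynomials $\tau^\sigma_{(j)}$ have degree at most $c$ and coefficients in $\frac1N\mathbb Z$ for a constant $N$. They all vanish if and only if $\tau^\sigma$ does. By Lemma A.5 and integrality, this is equivalent to
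$$\forall\mathbf z'\ \bigwedge_j\ \big(N\,\tau^\sigma_{(j)}(r(\mathbf z'))\big)^2<1.$$

*Soundness.* By induction over the tests, (V2) implies $\sigma=\sigma(v)$. Then (V3) says $F(v)>B^c\delta$. By (V1) and (1), $F(w)>0$.

*Completeness.* Suppose $F(w)>0$. The prover sets $\delta=\min(1,f(w))/(3B^{2c})$. Since $q(w)\le B^c$, we have $F(w)\ge3B^c\delta$. By (1), every $v$ satisfying (V1) then satisfies (V3) with its true pattern.

Call an instance $\tau$ *settled at $v$* if $\tau^{\sigma(v)}$ is the zero polynomial or is nonzero at $v$. It remains to find a $v$ satisfying (V1) at which all instances are settled.

Put $v^0=w$. For $i=1,\dots,k$, let $m_i$ be the minimum of $\delta/(k+1)$ and all nonzero absolute values of instances of $\tau_1,\dots,\tau_{i-1}$ at $v^{i-1}$. Put
$$v^i=v^{i-1}+\frac{m_i}{2B^{c+e}}\,r(\mathbf z_i).$$
These are step terms using $1/B$, where $B$ is always evaluated at $w$. Each move has length at most $m_i/(2B^c)$, so $\|v^i-w\|<\delta$.

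Suppose the instances of $\tau_1,\dots,\tau_{i-1}$ are settled at $v^{i-1}$. By induction over these tests, their polynomials and bits are the same at $v^i$, for every $\mathbf z_i$. Indeed, a zero polynomial stays zero, and any other value has size at least $m_i$ and changes by at most $m_i/2$. So these instances remain settled.

It follows that the polynomials of the instances of $\tau_i$ at $v^i$ do not depend on $\mathbf z_i$. The nonzero ones remain nonzero when composed with the affine bijection $r\mapsto v^{i-1}+m_ir/(2B^{c+e})$. Lemma A.5 gives a value of $\mathbf z_i$ that settles all of them.

The prover outputs $\delta$, $v^k$ and $\sigma(v^k)$, with parameters $\mathbf z_1,\dots,\mathbf z_k$. Lemma A.4 completes the proof. ∎

## B Proofs for Sections 5.1 and 5.2

### B.1 Consequences of Redundancy

Throughout this subsection, $\omega$ is redundant over ordered databases. If $\omega$ is a transformation, its *components* are its coordinates, and they have size $1$. If $\omega$ is an aggregation, its components of size $m$ are its coordinates on $m$-element multisets, viewed as functions $\mathbb R^{dm}\to\mathbb R$.

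A single program using $\omega$, which we call the *probe*, decides
$$\sum_{i=1}^k\lambda_i\,g_i(z_i)>y\tag{2}$$
for all $k$ and all components $g_1,\dots,g_k$. The vectors making up $z_i$ are the embeddings of facts $X(i,u)$. The numbers $\lambda_i$ and $y$ are further embeddings. Unary relations without embeddings say which coordinate is meant for each $i$. If the components have size at most $m$, any ordered domain with at least $k+m$ elements can be used.

By redundancy, the probe is defined by a formula.

**Lemma B.1.** *Every component $g$ is continuous.*

*Proof.* Otherwise there are a point $z^*$ and a rational $\eta>0$ such that $|g(z)-g(z^*)|\ge\eta$ for points $z$ arbitrarily close to $z^*$. A variant of the probe decides
$$\sum_i\lambda_i\min(\eta,|g(z_i)-y|)>0.$$
It is defined by a formula with, say, $\ell$ strict inequalities.

Take $k=\ell+1$, $\lambda_i=(-1)^{i+1}$, $y=g(z^*)$, and $z_i=z^*$ for all $i$. Move $z_1,\dots,z_k$, one after another, to such nearby points. Each move flips the answer. Since terms are continuous, each move can be made so small that all true inequalities remain true. So each move makes a further inequality true, which contradicts $k>\ell$. ∎

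**Lemma B.2.** *For every closed formula there is a constant $c$ with the following property. On each content, the boundary of the set of accepted embeddings is covered by the zero sets of finitely many nonzero integer polynomials of degree at most $c$ and absolute coefficient sum at most $n^c$.*

*Proof.* Write the truth value as a rational step term. Take the nonzero polynomials $N\tau^\sigma$, over all patterns and instances of tests. Near a point where none of them vanishes, the true pattern is constant, by induction over the tests. Hence so is the truth value. The bounds come from Lemma A.1. ∎

Fix such a constant $c>d$ for the probe. Suppose each $g_i$ has size at most $m$ and is analytic on a connected open set $U_i$. Put $S=\sum_i\lambda_ig_i(z_i)$. The graph $y=S$ consists of boundary points of (2). Analytic functions on a connected open set form an integral domain. So a single nonzero integer polynomial $P$, of degree at most $c$ and absolute coefficient sum at most $(k+m)^c$, satisfies
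$$P(z,\lambda,S)=0\quad\text{on }U_1\times\dots\times U_k\times\mathbb R^k.\tag{3}$$

A *piece* of $g$ is a polynomial that agrees with $g$ on a nonempty open set.

**Lemma B.3.** *Every component $g$ has finitely many pieces. They have degree at most $c$, and at every point $g$ agrees with one of them.*

*Proof.* The case $k=1$ of (2) shows that $g$ is semialgebraic. Let $U$ be one of the open sets from (S2). Apply (3) to $k=c+1$ copies of $g$ and $U$.

Work in the fraction field of the analytic functions on $U^k\times\mathbb R^k$, and let $K=\mathbb R(z,\lambda)$. By (3), $[K(S):K]\le c$. Differentiating the minimal polynomial of $S$ shows that $g(z_i)=\partial S/\partial\lambda_i$ lies in $K(S)$. Hence there is a relation $\sum_ia_i\,g(z_i)=0$ with polynomials $a_i\in\mathbb R[z,\lambda]$, not all zero.

Choose $i$ with $a_i\ne0$. Fix all variables outside $z_i$ at a point of the domain where $a_i$ remains a nonzero polynomial. This shows that $g=A/C$ on $U$, for coprime polynomials $A,C$.

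The reduced denominator of $S=\sum_i\lambda_iA(z_i)/C(z_i)$ is $\prod_iC(z_i)$. By the rational root theorem in $\mathbb R[z,\lambda]$, it divides the leading coefficient of $P$ with respect to $y$. Since $k>c$, the polynomial $C$ is constant.

So $g$ is a polynomial on $U$. As $y-S$ divides $P$, its degree is at most $c$. The remaining claims follow from the density in (S2) and Lemma B.1. ∎

Let $G$ be the set of nonnegative integer vectors $r$, of the appropriate dimension, with $\sum_ir_i\le c$. Every polynomial $p$ of degree at most $c$ satisfies
$$p(z)=\sum_{r\in G}p(r)\binom{c-\sum_iz_i}{c-\sum_ir_i}\prod_i\binom{z_i}{r_i}.\tag{4}$$
Indeed, the factor after $p(r)$ has degree at most $c$, is $1$ at $r$, and is $0$ elsewhere on $G$. Moreover, $|G|$ is the dimension of the space of such polynomials.

Let $V_m$ be the finite set of values $p(r)$, where $r\in G$ and $p$ is a piece of a component of size at most $m$.

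**Lemma B.4.** *There are a real algebraic integer $\gamma$, of degree $s$, and a constant $c'$ with the following property. For every $m\ge2$, some positive integer $\Lambda_m\le m^{c'}$ satisfies*
$$\Lambda_mV_m\subseteq\Big\{\sum_{j<s}u_j\gamma^j:u_j\in\mathbb Z,\ |u_j|\le m^{c'}\Big\}.$$

*Proof.* Take any values $\xi_i=p_i(r_i)\in V_m$ for $i=1,\dots,k$. By (3), $y-\sum_i\lambda_ip_i(z_i)$ divides $P$. Shift each $z_i$ by $r_i$, and extract the coefficient of the lexicographically least monomial in $z$ that occurs. This gives
$$P_0(\lambda,y)=\Big(y-\sum_i\lambda_i\xi_i\Big)Q_0(\lambda,y).$$
Here $P_0$ is a nonzero integer polynomial of degree at most $c$, with coefficients bounded by $(c+1)^c(k+m)^c$.

*The field.* Every automorphism of $\mathbb C$ maps the linear factor to a factor of $P_0$. So the tuple $(\xi_i)$ has at most $c$ conjugates and generates a number field of degree at most $c$. This holds for every finite selection of values. Hence all $V_m$ lie in one real number field $\mathbb Q(\gamma)$, where we may take $\gamma$ integral.

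*Denominators.* Let $a$ be the leading coefficient of $P_0$ in the lexicographic order with $y$ first. It is also the leading coefficient of $Q_0$. By Gauss's lemma for each non-archimedean absolute value of $\mathbb Q(\gamma)$, every $a\xi_i$ is an algebraic integer.

Let $L$ be the least positive integer making all of $V_m$ integral, and suppose $L>1$. For each prime dividing $L$, choose a value whose denominator contains the highest power of that prime. This selects $k\le\log_2L$ values, and for this selection $L$ divides $a$. Thus
$$L\le(c+1)^c(\log_2L+m)^c,$$
which gives $L\le m^{O(1)}$. Put $\Lambda_m=L\cdot|\mathrm{disc}(\gamma)|$. Then $\Lambda_mV_m\subseteq\mathbb Z[\gamma]$.

*Sizes.* Take $k=1$, and set $\lambda_1=1$ in the top homogeneous part of $P_0$. The result is a nonzero integer polynomial with root $\xi_1$ and coefficients of size $m^{O(1)}$. By Cauchy's bound, all conjugates of $\xi_1$ have size $m^{O(1)}$. The coordinates of $\xi_1$ in the power basis are fixed linear combinations of these conjugates. ∎

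### B.2 Proof of Theorem 5.2

Clearly 1 implies 2. Assume 2. By Lemmas B.1 and B.3, each coordinate is a continuous selection from finitely many polynomials. By Lemma B.4 and (4), these have algebraic coefficients. This gives 3.

Assume 3. It suffices to define $f>0$ by a formula, where $f$ is a term with spline constructors. We regard max as one more spline, so that $f$ is built from atoms by $+$, $\cdot$, $\sum$ and splines.

The certificate consists of a real $\eta$ and a real table $Y_i$ for each occurrence $g_i(\psi_1,\dots,\psi_\ell)$ of a spline. Let $\psi^Y$ result from replacing the outermost spline occurrences in $\psi$ by their tables. The verifier first checks that $0<\eta<1$ and that, for all instances,
$$|Y_i-g_i(\psi_1^Y,\dots,\psi_\ell^Y)|<\eta.$$
This is an open $\mathbb Q$-semialgebraic condition on a fixed number of expressions. By (S3), it is a positive formula.

If these checks succeed, then every subterm satisfies $|\psi|\le B^{O(1)}$ and $|\psi^Y-\psi|\le B^{O(1)}\eta$. This follows by induction, using the polynomial bounds on the size and the Lipschitz constant of a spline. Fix a constant $b$ with $|f^Y-f|\le B^b\eta$. The verifier finally checks $f^Y>B^b\eta$, which makes it sound.

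If $f>0$, the prover supplies the exact spline values and $\eta=\min(1,f)/(2B^b)$. These are step terms using $1/B$, and they pass all checks. Lemma A.4 applies, and no order has been used. ∎

### B.3 Proof of Theorem 5.3 and Its Corollaries

**Sufficiency.** Consider a term that uses algebraic splines and aggregations satisfying (A1)–(A3). The finitely many alternatives of a disjunction rule can be indexed by the first few tuples in lexicographic order. So every aggregation ranges over a set of tuples defined from the content. By (A1), the term is continuous.

We show by induction that every subterm has the form $f(\mathbf x)/q$, where $f$ is a step term and $q$ is a *closed* step term with positive integer values. For the standard constructors and for splines, bring the arguments to a common denominator and clear it.

For an aggregation over $\ell$-tuples, let $q$ be a common denominator of its arguments. Evaluate the terms of (A2) on the lexicographically ordered domain $\mathrm{adom}(D)^\ell$. After clearing $q$, we obtain a numerator $f'(\mathbf x)/q^e$ and a positive integer denominator $q'(\mathbf x)=q''(\mathbf x)/q^e$. Where the multiset is empty, set these to $0$ and $1$.

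By (A3), the least common multiple $L$ of all values $q'(\mathbf x)$ is $n^{O(1)}$. Bounded search defines $L$ by a closed step term and $L/q'(\mathbf x)$ by a step term. The aggregate equals
$$\frac{f'(\mathbf x)\cdot(L/q'(\mathbf x))}{q^eL},$$
which has the required form.

Theorem 4.1 now applies to each inequality of the acceptance policy. We allowed several operations at once, so together with the necessity statements this also proves Corollary 5.4.

**Necessity.** Condition (A1) is Lemma B.1. Consider an ordered database in which $X$ has $m\le n$ elements, with embeddings $z^*\in\mathbb R^{dm}$ listed in order. Let $g$ be a component of size $m$. We select a piece of $g$ at $z^*$ and determine its values on $G$.

*Selecting a piece.* With $\kappa_i$ and $E$ from Section A.3, put
$$v=z^*+(\varepsilon^{\kappa_i})_i,\qquad h=\varepsilon^E.$$
Let $\Delta$ be the difference of two distinct pieces. By (K), $\Delta(v)$ is a nonzero polynomial in $\varepsilon$ of degree below $E$. So for any fixed $C$ and all small $\varepsilon>0$, no such $\Delta$ vanishes within distance $Ch$ of $v$.

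The union of these balls over small $\varepsilon$ is connected, so $g$ agrees with a single piece $p$ on it. By continuity, $p(z^*)=g(z^*)$.

*Testing its values.* Let $r\in G$. Interpolate $t\mapsto p(v+th(r-v))$ at $t=0,\dots,c$ and evaluate at $t=1/h$. For all small $\varepsilon>0$, this gives
$$h^cp(r)=\sum_{j=0}^c\Big(\prod_{\substack{0\le l\le c\\ l\ne j}}\frac{1-lh}{j-l}\Big)\,g\big(v+jh(r-v)\big).$$
Let $u,u_0,\dots,u_{s-1}$ be integers of size at most $n^{c'}$. By the displayed identity, two calls to the probe, with opposite signs and small $\varepsilon$, decide whether
$$u\,p(r)=\sum_{j<s}u_j\gamma^j.\tag{5}$$

These calls can be carried out by step terms. We interpret the database of the probe on tuples of our domain and code $r$ by a sorted list of at most $c$ indices. Each input of the probe is a polynomial in $\varepsilon$ of degree $n^{O(1)}$, whose coefficient table is a step term.

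By induction, the same holds, for small $\varepsilon$, for every subterm of the formula defining the probe. Sums are taken coefficient-wise and products by convolution. Comparisons and maxima are decided by the lowest nonzero coefficient of a difference. Hence a step term decides (5).

*Recovering the value.* Let $q$ be the least positive integer with $q\,p(r)\in\mathbb Z[\gamma]$ for all $r\in G$ and for the selected pieces of all $d$ coordinates. The integers with this property form an ideal containing $\Lambda_n$, so $q$ divides $\Lambda_n$. By Lemma B.4, both $q$ and the coordinates of each $q\,p(r)$ have size at most $n^{c'}$. Bounded search with (5) therefore defines all of them by step terms.

Formula (4) now gives $q\,g(z^*)=q\,p(z^*)$ as a step term, since at most $c$ factors of each product differ from $1$. This proves (A2). On every database with at most $n$ elements, $q$ divides $\Lambda_n$, which proves (A3). ∎

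*Proof of Corollary 5.5.* For part 1, a step term computes the rank of each value, breaking ties by the order. Each listed operation is a rational combination of the values of certain ranks. It is continuous and satisfies (A2) with $q=1$.

For part 2, consider mean first. Here $V_m$ contains $1,\frac12,\dots,\frac1m$. So $\Lambda_m$ would be a multiple of $\mathrm{lcm}(1,\dots,m)$, which grows exponentially, contradicting Lemma B.4. Product has pieces of unbounded degree, and the softmax-weighted sum of two values is analytic and not a polynomial. Both contradict Lemma B.3. The lexicographic maximum on $\mathbb R^2$ is discontinuous, contradicting Lemma B.1. ∎

## C Proofs for Section 5.3

*Proof of Proposition 5.6.* Suppose a formula defines the query
$$\sum_x\max\{w(u):E(x,u)\}>y,$$
where $x$ ranges over the elements with an $E$-successor. Write its truth value as a rational step term, and take $c,N$ from Lemma A.1. We may assume that each test has at most $c$ free variables.

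Let the content consist of $k$ disjoint stars, whose numbers of leaves $m_1,\dots,m_k$ are the first $k$ primes above $c$. Then $n=k^{O(1)}$. Restrict the embeddings to the subspace $W$ on which all leaves of star $i$ have the same value $z_i$. On $W$, the query says $\sum_iz_i>y$.

Rotating the leaves of a star fixes the content and every point of $W$. So true patterns on $W$ are invariant under these rotations. Apply the argument of Lemma B.2 inside $W$. It gives an invariant pattern $\sigma$ and an instance $\tau$ such that $P=N\tau^\sigma|_W$ is nonzero and vanishes on the hyperplane $y=\sum_iz_i$. Hence $y-\sum_iz_i$ divides $P$ in $\mathbb Z[z,y]$.

The instance $\tau$ mentions elements of at most $c$ stars. For any other star $i$, the polynomial $\tau^\sigma$ is invariant under its rotations. A monomial of degree at most $c<m_i$ that contains a leaf variable of this star has an orbit of size $m_i$. So $m_i$ divides the coefficient in $P$ of every monomial containing $z_i$.

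Modulo $m_i$, the polynomial $P$ is therefore free of $z_i$ and divisible by $y-\sum_jz_j$, so it is zero. Every coefficient of $P$ is thus divisible by at least $k-c$ distinct primes. Since $P\neq0$, we get $2^{k-c}\le Nn^c=k^{O(1)}$, which fails for large $k$. ∎

*Proof of Proposition 5.7.* We use Theorem 1 of [14]: if a prime $p$ does not divide $N$, then a ReLU network with weights in $\mathbb Z[1/N]$ needs at least $\lceil\log_p(m+1)\rceil$ hidden layers to compute $\max(0,x_1,\dots,x_m)$.

Suppose a term $\theta$, with constants in $\mathbb Z[1/N]$, computes $\max(w_1,\dots,w_n)$ on ordered databases. For an instance $\psi$ of a subterm, we have $\psi(0)\in\mathbb Z[1/N]$. Put
$$\psi'(w)=\lim_{t\downarrow0}\frac{\psi(tw)-\psi(0)}t.$$
This operation commutes with sums, and $(\psi\chi)'=\psi(0)\chi'+\chi(0)\psi'$. Moreover, $\max(\psi,\chi)'$ is $\psi'$, $\chi'$ or $\max(\psi',\chi')$, depending on how $\psi(0)$ and $\chi(0)$ compare.

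By induction, $\theta'$ is computed by a ReLU network with weights in $\mathbb Z[1/N]$ whose depth does not depend on $n$. But $\theta'=\max(w_1,\dots,w_n)$. Setting $w_n=0$ contradicts the cited bound for large $n$. ∎
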